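# Diameter Bounds Subpolynomial in the Subdeterminants, and the Number of Pivots in Parametric Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the function $\varphi(\lambda)=\min\{c^Tx \mid Ax=b+\lambda\bar b,\ x\ge0\}$ has $k$ linear pieces, the problem has $O(k)$ optimal partitions, but under degeneracy it may need many more optimal bases. We bound the number of bases needed by proving two bounds on the diameter of a polyhedron $\{x\in\mathbf R^n\mid Ax=b,\ x\ge 0\}$. If the positive values that each variable takes at the vertices differ by a factor of at most $\gamma$, the diameter is at most $n^{O(\sqrt{\log(1/\varepsilon)})}\gamma^{\varepsilon}$ for every $\varepsilon\in(0,1/2]$. If $A$ has circuit imbalance $\kappa$, the diameter is at most $n^{O(\log\log(4n\kappa))}$ for every real $b$. Consequently, for integer data with subdeterminants bounded by $\Delta$, some sequence of at most $k\,n^{O(\sqrt{\log(1/\varepsilon)})}\Delta^{\varepsilon}$ pivots between optimal bases sweeps the whole parameter range. For data of size polynomial in $n$, this gives $k\,n^{O(\sqrt{\log n})}$ pivots. These are existence results and do not supply an efficient pivot rule.

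**Key Words.** Parametric linear programming, Degeneracy, Diameter of polyhedra, Subdeterminants, Circuit imbalance.

## 1. Introduction

This paper concerns the parametric right-hand side linear programming (parametric RHS LP) problem

$$(P_\lambda)\qquad \min\{c^Tx\mid Ax=b+\lambda\bar b,\ x\ge0\},$$

in which $A$ is an $m\times n$ matrix of rank $m$. Suppose that the optimal value $\varphi(\lambda)$ is finite on an interval $[\alpha,\beta]$ and has $k$ linear pieces there.

The classical method of Gass and Saaty [9] crosses $[\alpha,\beta]$ by pivoting from one optimal basis to the next. Adler and Monteiro [1] replaced bases by optimal partitions and showed that the partition changes only at the breakpoints of $\varphi$. They deduced that the problem can be solved in time polynomial in $k$ and the input size, whereas pivoting may spend exponentially many steps on one piece.

This comparison leaves open how much of the gap is caused by bases themselves and how much by a poor choice of bases. A single piece can require arbitrarily many bases [14]. An example of Black and Xue [2], read with $c=0$, shows that breaking ties by a generic perturbation of $c$ can take exponentially many pivots on one piece, whichever perturbation is used. We ask how long the *shortest* pivot sequence must be. By the results of [1], the optimal solutions over one piece form a polyhedron, so the question leads to diameters of polyhedra.

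Two kinds of diameter bounds are relevant. Kalai and Kleitman [10] proved the bound $n^{\log d+2}$ for dimension $d$ and $n$ facets. In its refinements [18], [13] the exponent remains of order $\log d$ when $n\ge 2d$ is polynomial in $d$. Bounds of the second kind are polynomial in $n$ and a condition number. This number may be the largest subdeterminant [3], [6], the circuit imbalance $\kappa$ [8], or a ratio $\gamma$ of positive vertex coordinates [11]. These bounds grow at least linearly with the condition number, which is generally exponential in the input size. Santos [16, Section 4.5] raises the question of a bound polynomial in the number of digits.

We prove the bounds

$$n^{O(\sqrt{\log(1/\varepsilon)})}\,\gamma^\varepsilon\qquad\text{and}\qquad n^{O(\log\log(4n\kappa))}.$$

In the first, the exponent of $\gamma$ can be made arbitrarily small while the dependence on $n$ stays polynomial. It gives $n^{O(\sqrt{\log n})}$ for all rational data of polynomial size. The second depends on the matrix alone, and it replaces the dimension in the Kalai–Kleitman bound by a power of $\log(4n\kappa)$. Each yields a bound of the same form on the number of pivots per linear piece. We do not reach a bound polynomial in the input size.

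The proofs replace a segment between two vertices by finer and finer polygonal paths. Each link is confined, by a few auxiliary inequalities, to a region on which more and more variables are almost constant. Because the auxiliary inequalities are few, the final links lie in faces of small dimension, where Larman's bound [12] applies.

Several ingredients have familiar sources. Growing regions from both ends of a path is the idea of [10]. Cutting off a small slice near a maximizer of a convex function is standard in the theory of dentability [15]. Our reweighting is in the spirit of Clarkson [4], and the treatment of very small variables follows the proximity arguments of [5] and [17].

Section 2 collects notation and known results, and Section 3 proves two subdivision lemmas. The diameter bounds are established in Sections 4 and 5 and applied to $(P_\lambda)$ in Section 6. Section 7 contains some remarks.

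## 2. Definitions and Background Results

### 2.1. Notation

We write $\log$ for $\log_2$, $a_+$ for $\max\{a,0\}$, and $\|\cdot\|$ for the maximum norm. For a probability vector $\nu$ we put $\nu(I)=\sum_{j\in I}\nu_j$. Constants implied by $O(\cdot)$ are absolute.

Throughout, $Q=\{x\in\mathbf R^n\mid Ax=b,\ x\ge0\}$ is nonempty and $n\ge2$. It may be unbounded or degenerate. The diameter of its vertex-edge graph is $\operatorname{diam}Q$.

For a point $x$ of a polyhedron $\Pi$, let $F(x)$ be the smallest face containing $x$ and let $\dim_\Pi(x)$ be its dimension. For $v\in Q$, the function

$$\rho_v(x)=\sum_{j:\,v_j=0}x_j$$

is nonnegative on $Q$ and vanishes exactly on $F(v)$.

REMARK 2.1. If a polyhedron $K$ is obtained from $\Pi$ by imposing conditions on the values of $r$ affine functions, then $\dim_\Pi(x)\le\dim_K(x)+r$ for $x\in K$. Indeed, a direction of $F(x)$ along which these functions are constant can be followed both ways from $x$ within $K$.

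### 2.2. Condition Numbers

The *vertex ratio* $\gamma(Q)$ is the least $\gamma\ge1$ such that $v_j\le\gamma v'_j$ for all vertices $v,v'$ and all $j$ with $v'_j>0$.

A nonzero vector of a subspace $W$ is *elementary* if its support is minimal. The *circuit imbalance* $\kappa(W)$ is the largest ratio $|g_i/g_j|$ of nonzero entries of an elementary vector, with $\kappa(\{0\})=1$. We write $\kappa(A)=\kappa(\ker A)$.

The number $\kappa(W)$ equals $\kappa(W^\perp)$. It does not increase when $W$ is projected onto, or intersected with, a coordinate subspace. For a nonzero integer matrix $A$, $\kappa(A)$ is at most the largest absolute value of a subdeterminant. See [8] for these facts.

PROPOSITION 2.1. *Let $g\in\ker A$ and $Z\subseteq\{1,\dots,n\}$. There is $g'\in\ker A$, with each $g'_j$ between $0$ and $g_j$, such that $g'_Z=g_Z$ and $\|g'\|\le\kappa(A)\|g_Z\|_1$.*

PROOF. Write $g$ as a sum of elementary vectors whose nonzero entries have the same signs as those of $g$ (see [8]). Let $g'$ be the sum of the terms that do not vanish on $Z$. □

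### 2.3. Chains

We use the following two known bounds.

PROPOSITION 2.2. *A pointed polyhedron of dimension $d\ge1$ with at most $n$ facets has diameter at most $2^dn$ and at most $n^{\log d+2}$.*

For the first see [12], and [7] for the unbounded case. The second is from [10].

A *subdivision* of a pair $(p,q)$ is a finite sequence of points from $p$ to $q$. Its consecutive pairs are its *links*, and their number is its *length*. It is an *$r$-chain* in a polyhedron if each link lies in a face of dimension at most $r$. In $Q$, the faces of two consecutive links intersect and therefore share a vertex. Proposition 2.2 thus gives the following.

REMARK 2.2. Two vertices of $Q$ joined by an $r$-chain of length $L$ are joined by a path of at most $2^rnL$ edges.

## 3. Two Subdivision Lemmas

In this section $y_j$, $j\in J$, are finitely many affine functions on a polyhedron. Each point $v$ comes with an affine function $\rho_v$, of which we require only that it is nonnegative on the polyhedron and zero at $v$.

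If $K$ is a polytope containing $v$, the set $\{x\in K\mid\rho_v(x)\le\tau\}$ depends continuously on $\tau\ge0$ in the Hausdorff metric. Continuity from the right follows from compactness, and continuity from the left by contracting toward $v$.

The first lemma locates the orders of magnitude of a fixed fraction of the $y_j$. For a compact interval $W$, let $[a]_W$ be the point of $W$ nearest to $a$.

LEMMA 3.1. *Let $K$ be a polytope on which all $y_j$ are positive, let $p,q\in K$, let $\nu$ be a probability vector, and let $0<\delta\le1/24$. Let $W_j$ be compact intervals of lengths $|W_j|\ge\delta^{-3}$, and put*

$$\phi_j(x)=\big([\ln y_j(x)]_{W_j}-\min W_j\big)/|W_j|.$$

*Then $(p,q)$ has a subdivision of length at most $\delta^{-3}$ whose new points have $\dim_K\le2$. The ends of each link can be named $v,v'$ so that one of the following holds:*

(a) *$\rho_v(v')=0$.*

(b) *Both ends lie in a polytope $K'$ obtained from $K$ by at most two inequalities, and there are a set $I$ with $\nu(I)\ge1/5$ and numbers $a_j\in[0,1]$ such that $\sum_{j\in I}\nu_j|\phi_j(x)-a_j|\le7\delta$ for all $x\in K'$.*

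PROOF. We repeatedly replace the pair $(p,q)$, recording one link at each end. For the current pair, put

$$\hat y_j=\max\{y_j(p),y_j(q)\},\qquad a_j=\max\{\phi_j(p),\phi_j(q)\},\qquad e_j(x)=(a_j-\phi_j(x))_+ .$$

The polytope $K^\circ=\{x\in K\mid\sum\nu_jy_j(x)/\hat y_j\le1\}$ contains $p$ and $q$. Since $(\ln r)_+\le r$,

$$\sum\nu_j(\phi_j(x)-a_j)_+\le\delta^3\qquad(x\in K^\circ).\tag{3.1}$$

For $v\in\{p,q\}$, let $K_v(\tau)=\{x\in K^\circ\mid\rho_v(x)\le\tau\}$ and

$$g_v(\tau)=\min_{\chi}\ \max_{x\in K_v(\tau)}\sum\nu_j\chi_je_j(x),$$

where $\chi$ ranges over the vectors in $[0,1]^J$ with $\sum\nu_j\chi_j\ge1/3$. The function $g_v$ is continuous and nondecreasing.

If $g_v(\tau)\le\delta$, then $K_v(\tau)$ has the property in (b). To see this, take a minimizing $\chi$ and put $I=\{j\mid\chi_j\ge1/6\}$. Then $\nu(I)\ge1/5$ and $\sum_I\nu_je_j\le6\delta$, and (3.1) bounds the deviations in the other direction.

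If $g_p(\tau)\le\delta$ for all $\tau$, we record the link $(p,q)$ with $K'=K^\circ$ and stop. Otherwise both $g_p$ and $g_q$ eventually exceed $\delta$. Let $\tau_v$ be the least $\tau\ge0$ with $g_v(\tau)\ge\delta$. Either $\tau_v=0$ or $g_v(\tau_v)=\delta$. Hence a link from $v$ to any point of $K_v(\tau_v)$ satisfies (a) or (b).

By the minimax theorem, some convex combination $\bar e^{\,v}$ of the vectors $e(x)$, $x\in K_v(\tau_v)$, satisfies $\sum\nu_j\chi_j\bar e^{\,v}_j\ge\delta$ for every admissible $\chi$. The set $\{j\mid\bar e^{\,v}_j<\delta\}$ has measure less than $1/3$, since otherwise its indicator would violate this inequality. Therefore $\sum\nu_j\bar e^{\,p}_j\bar e^{\,q}_j\ge\delta^2/3$. By bilinearity there are points $x^v\in K_v(\tau_v)$ with

$$\sum\nu_j\min\{e_j(x^p),e_j(x^q)\}\ge\sum\nu_je_j(x^p)e_j(x^q)\ge\delta^2/3 .$$

Let $v'$ be a vertex of $K_v(\tau_v)$ minimizing $\sum\nu_jy_j(x)/y_j(x^v)$. The minimum is at most $1$, so $\sum\nu_j(\phi_j(v')-\phi_j(x^v))_+\le\delta^3$. Together with (3.1), this gives

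$$\sum\nu_j\max\{\phi_j(p'),\phi_j(q')\}\le\sum\nu_ja_j-\delta^2/3+4\delta^3\le\sum\nu_ja_j-\delta^2/6 .$$

We record $(p,p')$ and $(q',q)$ and continue with the pair $(p',q')$ in $K$. Since $\sum\nu_ja_j\in[0,1]$, at most $12\delta^{-2}+1\le\delta^{-3}$ links are recorded. □

The second lemma controls the $y_j$ up to constant factors. Define

$$H(r)=(\sqrt r-1)^2,\qquad h(r)=r-1-\ln r .$$

We need three elementary inequalities:

$$h(r)\le5H(r)\qquad(r\ge1/4),\tag{3.2}$$

$$h(1+a(r-1))\ge H(r)/512\qquad(r\ge0,\ 1/16\le a\le1/2),\tag{3.3}$$

$$|(r'-r'')(1-1/r)|\le3H(r')+3H(r'')+8H(r)\qquad(r',r''>0,\ 2r=r'+r'').\tag{3.4}$$

For (3.2), use $\ln\sqrt r\ge1-1/\sqrt r$, which gives $h(r)\le(1+2/\sqrt r)H(r)$. For (3.3), use $h(1+s)\ge s^2/(2\max\{1,1+s\})$. If $r\ge1/4$, the left side of (3.4) is at most $6(\sqrt{H(r')}+\sqrt{H(r'')})\sqrt{H(r)}$. If $r<1/4$, it is at most $2\le8H(r)$.

A *certificate* on a set $X$ is a pair $(w,u)$ of positive vectors such that

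$$\sum_{j\in J}w_jH(y_j(x)/u_j)\le1\qquad\text{for all }x\in X .$$

A large weight $w_j$ forces $y_j$ to be almost constant on $X$. The next lemma increases a fixed fraction of the weights. The function $V$ in it provides a margin that is needed only in Section 5.

LEMMA 3.2. *Let $\Pi$ be a polyhedron on which all $y_j$ are nonnegative. Let $V$ be a convex piecewise linear function of $r$ affine functions, and suppose that $X=\{x\in\Pi\mid V(x)\le1\}$ is bounded and has a certificate $(w,u)$. Let $p,q\in\Pi$ satisfy $V\le0$. Let $\nu$ be a probability vector, $\Lambda\ge1$, $0<\delta\le1$, and $\tau_0\ge0$. Let $f_j>0$ satisfy $f_j\ge e^{-\Lambda}\max\{y_j(p),y_j(q)\}$.*

*Then $(p,q)$ has a subdivision of length $O(\Lambda/\delta)$ whose points satisfy $V\le1/2$ and whose new points have $\dim_\Pi\le r+2$. The ends of each link can be named $v,v'$ so that the link is of one of three kinds:*

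(a) Flat: *$\rho_v(v')\le\tau_0$.*

(b) Low: *the indices with $\max\{y_j(v),y_j(v')\}\le6f_j$ have $\nu$-measure at least $1/10$.*

(c) Thin: *there are a set $I$, with $\nu(I)\ge1/5$ and $y_j(v)>f_j$ on $I$, and a function*

$$V'(x)=\max\Big\{a\,(V(x)-\xi)_++\sum_j a_j\,(y_j(v)-y_j(x)),\ \rho_v(x)/\tau\Big\}-1,$$

*where $\xi\in[0,1/2]$, $\tau\in(\tau_0,\infty]$, $0\le a=O(\Lambda/\delta)$, and $|a_j|=O((w_j+1)/(\delta f_j))$. Both ends satisfy $V'\le0$, and every $x\in\Pi$ with $V'(x)\le1$ lies in $X$ and satisfies*

$$\sum_{j\in I}w_jH(y_j(x)/y_j(v))\le\delta .$$

PROOF. With a pair of points $p,q\in X$ associate the vector $z=(y(p)+y(q))/2+f$, and let $z^0$ correspond to the given pair. Put $\bar u=u+f$ and

$$\Psi(z)=\sum w_jh(z_j/\bar u_j)-140\sum\nu_j\ln z_j .$$

Adding $f_j$ to the numerator and denominator of a ratio moves it toward $1$. Hence

$$\sum w_jH\big((y_j(x)+f_j)/\bar u_j\big)\le1\qquad(x\in X).\tag{3.5}$$

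We first bound the growth of $\Psi$. We have $\ln(z^0_j/z_j)\le\Lambda+1$. If $z_j/\bar u_j<1/4$, then

$$h(z_j/\bar u_j)-h(z^0_j/\bar u_j)\le\Lambda+5/4\le(4\Lambda+5)H(z_j/\bar u_j).$$

Otherwise the same final bound follows from (3.2). Applying (3.5) at the midpoint of the pair, we obtain

$$\Psi(z)-\Psi(z^0)\le4\Lambda+5+140(\Lambda+1)\le289\Lambda\tag{3.6}$$

for every pair in $X$.

We maintain a pair $p,q\in X$ and a number $\xi\ge\max\{0,V(p),V(q)\}$ such that

$$\Omega=\Psi(z)-\Psi(z^0)-600\Lambda\xi\ge0 .$$

Initially $\xi=0$. By (3.6), we always have $\xi\le1/2$. If the current pair is low, we record it and stop. Otherwise let

$$g(x)=\tfrac12\sum_j\frac{\partial\Psi}{\partial z_j}(z)\,y_j(x),$$

and name the two points so that $g(p)\le g(q)$. We will move $p$.

By (3.4) and (3.5),

$$\Big|\sum w_j(1/\bar u_j-1/z_j)(y_j(p)-y_j(q))\Big|\le14 .$$

The inequality $g(p)\le g(q)$ therefore implies $\sum\nu_j(y_j(p)-y_j(q))/z_j\ge-1/10$. Equivalently, the numbers $\pi_j=(y_j(p)+f_j)/z_j\in(0,2]$ have $\nu$-mean at least $0.95$. It follows that $\pi_j\ge1/2$ on a set of measure at least $0.3$.

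Let $I$ be this set without the indices for which $\max\{y_j(p),y_j(q)\}\le6f_j$. Since the pair is not low, $\nu(I)\ge1/5$. For $j\in I$ we have $z_j>4f_j$, and so

$$y_j(p)\ge z_j/2-f_j>z_j/4>f_j .\tag{3.7}$$

Replacing $p$ by $x$ changes $z$ into $z(x)=z+(y(x)-y(p))/2$. Direct calculation gives

$$\Psi(z(x))-\Psi(z)\ge g(x)-g(p)+E(x),\qquad E(x)=\sum w_jh(z_j(x)/z_j)\ge0 .\tag{3.8}$$

Let $\delta'=\delta/1024$ and

$$U(x)=600\Lambda\,(V(x)-\xi)_++g(p)-g(x).$$

This function is convex, with $U(p)=0$ and $U(q)\le0$.

Every $x\in\Pi$ with $U(x)\le2\delta'$ lies in $X$. If not, some $x'$ between $p$ and $x$ has $V(x')=1$ and $U(x')\le1$. Then (3.8) and $\Omega\ge0$ give $\Psi(z(x'))-\Psi(z^0)\ge600\Lambda-1$, contrary to (3.6).

Consider the polytopes $K(\tau)=\{x\in\Pi\mid U(x)\le\delta',\ \rho_p(x)\le\tau\}$. If $E\le2\delta'$ on $K(\infty)$, we record the link $(p,q)$ with $\tau=\infty$ and stop.

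Otherwise let $\tau\ge\tau_0$ be least such that $\max_{K(\tau)}E\ge2\delta'$. As $E$ is convex, the maximum is attained at a vertex $p'$, and $\dim_\Pi(p')\le r+2$ by Remark 2.1. We record $(p,p')$, replace $p$ by $p'$, and replace $\xi$ by $\max\{\xi,V(p')\}$. By (3.8), $\Omega$ increases by at least $E(p')-U(p')\ge\delta'$. By (3.6), this happens $O(\Lambda/\delta)$ times.

A link recorded with $\tau=\tau_0$ is flat. If $\tau>\tau_0$, then $E\le2\delta'$ on $K(\tau)$, by continuity when $\tau$ is finite. In this case take $v=p$ and

$$V'=\max\{U/\delta',\ \rho_p/\tau\}-1 .$$

This has the required form, because $|\partial\Psi/\partial z_j|\le(w_j+140)/f_j$. If $V'(x)\le1$, then $x\in X$ and $(x+p)/2\in K(\tau)$. Hence

$$\sum w_j\,h\Big(1+\frac{y_j(x)-y_j(p)}{4z_j}\Big)\le2\delta' .$$

By (3.7) and (3.3), $\sum_Iw_jH(y_j(x)/y_j(p))\le1024\delta'=\delta$. Thus the link is thin. □

## 4. A Diameter Bound in Terms of the Vertex Ratio

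The goal of this section is the following theorem.

THEOREM 4.1. *There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1/2]$,*

$$\operatorname{diam}Q\le n^{C\sqrt{\log(1/\varepsilon)}}\,\gamma(Q)^\varepsilon .$$

The proof runs in rounds. A round first confines almost all variables to short ranges, or shows that they have become much smaller (Lemma 4.1). It then increases the weights of almost all the confined variables (Lemma 4.2). When every weight is large, a link can be replaced by a chain of length three (Lemma 4.3).

Write $\gamma=\gamma(Q)$. Scale the variables so that every coordinate of every vertex is $0$ or lies in $[1,\gamma]$, and put $y_j(x)=1+2nx_j$. Fix an integer $s\ge20$ and let

$$\sigma=2^{-s},\qquad\eta=2^{-s^2},\qquad\Lambda_0=\sigma^{-12},\qquad\Lambda_1=\Lambda_0/(3\eta).$$

A *task of rank $r$* is a triple $(K,p,q)$, where $K$ is a polytope obtained from $Q$ by at most $r$ inequalities and $p,q\in K$ have $\dim_Q\le r$. For a task we write $\hat y_j=\max\{y_j(p),y_j(q)\}$.

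A *splitting of rank $r'$* is a subdivision of $(p,q)$ in which each link either lies in a face of $Q$ of dimension at most $r'$, or forms a task of rank $r'$ with some polytope $K'\subseteq K$. These tasks are its *subtasks*.

By Remark 2.1, Lemma 3.1 gives a splitting of rank $r+2$. So does Lemma 3.2 with $\Pi=K$, $V=0$, and $\tau_0=0$, provided that no link is low. For a thin link we then take $K'=\{x\in K\mid V'(x)\le1\}$.

LEMMA 4.1. *Let $(K,p,q)$ be a task of rank $r$ and let $\mu$ be a probability vector. There is a splitting of rank $r+O(s)$ and length $2^{O(s^2)}$ with the following property. For each subtask, with polytope $K'$, there are an index set $D$ and index sets $\mathcal E(x)$ with $\mu(\mathcal E(x))\le3\sigma$ such that, for all $x,x'\in K'$:*

(a) $\sum\mu_jy_j(x)/\hat y_j\le1$.

(b) *If $j\in D$ and $j\notin\mathcal E(x)$, then $y_j(x)\le e^{-\Lambda_1}\hat y_j$.*

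(c) *If $j\notin D\cup\mathcal E(x)\cup\mathcal E(x')$, then $y_j(x)\ge e^{-\Lambda_0}y_j(x')$.*

*Here $\hat y$ refers to the given task.*

PROOF. Both $p$ and $q$ satisfy (a), so we add this inequality to $K$. Give each index a counter $k_j=0$ and an interval $W_j$, initially

$$W_j^0=[\ln\hat y_j-2\Lambda_1,\ \ln\hat y_j+\Lambda_1].$$

We maintain $|W_j|=3\Lambda_1\sigma^{k_j}$. An index is *finished* when $k_j=s$, and then $|W_j|=\Lambda_0$. Let $\Theta$ be the sum of $\mu_j2^{-k_j}$ over the unfinished indices.

One step applies Lemma 3.1 with $\delta=\sigma^4$, where $\nu_j=\mu_j2^{-k_j}/\Theta$ for unfinished $j$ and $\nu_j=0$ otherwise. In each subtask, and for each unfinished $j\in I$, increase $k_j$ by one. Replace $W_j$ by a subinterval of length $\sigma|W_j|$ that contains all points of $W_j$ whose normalized position is within $\sigma/2$ of $a_j$.

A step multiplies $\Theta$ by at most $0.9$. Repeat it on the subtasks to depth $14s$, stopping earlier if $\Theta=0$. At the end $\Theta\le\sigma^2$, so the unfinished indices have $\mu$-measure at most $\sigma$. The rank and length are as claimed.

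Fix a final polytope $K'$ and $x\in K'$. Call $j$ *exceptional* at a step if its interval is shortened at that step and $|\phi_j(x)-a_j|>\sigma/2$. These indices have $\nu$-measure at most $14\delta/\sigma$. Since $\mu_j\le\nu_j/\sigma$ for unfinished $j$, their $\mu$-measure is at most $14\sigma^2$. The total over all steps is at most $196s\sigma^2\le\sigma$.

Let $\mathcal E(x)$ consist of these indices, the unfinished indices, and those with $y_j(x)>e^{\Lambda_1}\hat y_j$. By (a), $\mu(\mathcal E(x))\le3\sigma$.

If $j\notin\mathcal E(x)$, induction on the steps shows that $[\ln y_j(x)]_{W^0_j}$ lies in the final interval $W_j$, which has length $\Lambda_0\le\Lambda_1$. Let $D$ be the set of indices whose final interval contains the left end of $W_j^0$. Then (b) holds. If $j\notin D\cup\mathcal E(x)$, the number $\ln y_j(x)$ itself lies in $W_j$, which proves (c). □

The *potential* of a task with a certificate $(w,u)$ on $K$ is

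$$\Phi=\sum_j\hat y_j^{\,\eta}/w_j .$$

LEMMA 4.2. *A task of rank $r$ and potential $\Phi$ has a splitting of rank $r+O(s)$ and length $2^{O(s^2)}$ in which every subtask has a certificate of potential at most $2^{-s/4}\Phi$.*

PROOF. Apply Lemma 4.1 with $\mu_j=\hat y_j^{\,\eta}/(w_j\Phi)$, and consider one of its subtasks. Call the indices outside $D$ *waiting*.

As long as the waiting indices have $\mu$-measure above $90\sigma$, apply Lemma 3.2 to the current task $(K',p',q')$. Use the original certificate $(w,u)$, let $\nu$ be $\mu$ conditioned on the waiting indices, and take

$$\Lambda=\Lambda_0+2,\qquad f_j=e^{-\Lambda}\max\{y_j(p'),y_j(q')\},\qquad\delta=\sigma/(8s).$$

By Lemma 4.1(c), a waiting index with $y_j(v)\le6f_j$ belongs to $\mathcal E(v)\cup\mathcal E(p')\cup\mathcal E(q')$. This set has $\mu$-measure at most $9\sigma$, so no link is low.

For a thin link, declare the waiting indices in $I$ *served*, and put $w'_j=w_j/\sigma$ and $u'_j=y_j(v)$ for them. The waiting measure is multiplied by at most $4/5$, so the process ends at depth at most $4s$. Each application produces $2^{O(s)}$ links.

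For indices that are never served, put $w'_j=w_j/2$ and $u'_j=u_j$. Then $(w',u')$ is a certificate on the final polytope, since its sum is at most $1/2+4s\delta/\sigma=1$.

Let $p',q'$ be the final ends and let $R_j=\max\{y_j(p'),y_j(q')\}/\hat y_j$. The new potential $\Phi'$ satisfies

$$\Phi'/\Phi=\sum\mu_jR_j^\eta\,w_j/w'_j .$$

Lemma 4.1(a) gives $\sum\mu_jR_j\le2$. By Hölder's inequality, $\sum_{j\in S}\mu_jR_j^\eta\le\sqrt{2\mu(S)}$ for every set $S$.

The served indices thus contribute at most $\sqrt2\,\sigma$. The indices of $D$ outside $\mathcal E(p')\cup\mathcal E(q')$ contribute at most $2e^{-\eta\Lambda_1}\le2\sigma$. All remaining indices have measure at most $96\sigma$ and contribute at most $2\sqrt{192\sigma}$. The total is at most $32\sqrt\sigma\le2^{-s/4}$. □

LEMMA 4.3. *The ends of a task of rank $r$ and potential at most $1/36$ are joined by an $r$-chain of length three.*

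PROOF. Every weight is at least $36$, so each $y_j$ varies on $K$ by a factor of at most $(7/5)^2<2$. Let $Z$ be the set of indices $j$ for which $x_j$ vanishes somewhere on $K$. For $j\in Z$ we have $x_j\le1/(2n)$ throughout $K$, and hence $\sum_Zp_j\le1/2$.

A vertex of $F(p)$ minimizing $\sum_Zx_j$ is a vertex of $Q$, so its positive coordinates are at least $1$. It therefore lies in the face $F=\{x\in Q\mid x_Z=0\}$. In the same way, $F(q)$ meets $F$.

It remains to show that $\dim F\le r$. Otherwise there is a nonzero $g\in\ker A$ with $g_Z=0$ along which the $r$ added inequalities are unchanged. We may assume that $g$ has a negative entry. Moving from $p$ along $g$, we reach a point of $K$ at which a coordinate outside $Z$ vanishes, a contradiction. □

PROOF OF THEOREM 4.1. Two vertices $p,q$ form a task of rank $1$ with $K=\{x\in Q\mid\sum x_j\le n\gamma\}$. On $K$ we have $y_j\le3n^2\gamma$. Thus $w_j=1/n$, $u_j=3n^2\gamma$ is a certificate, with potential at most $n^2(3n^2\gamma)^\eta$.

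After $O(1+(\log n+\eta\log\gamma)/s)$ rounds of Lemma 4.2, Lemma 4.3 applies to every subtask. We obtain an $r$-chain of length $2^{O(sr)}$ from $p$ to $q$, with $r=O(s+\log n+\eta\log\gamma)$. By Remark 2.2,

$$\operatorname{diam}Q\le2^{O(s^2)}\,n^{O(s)}\,\gamma^{O(s2^{-s^2})}.$$

Choose $s=O(\sqrt{\log(1/\varepsilon)})$ so that the exponent of $\gamma$ is at most $\varepsilon$. If $s\le\log n$, then $2^{s^2}\le n^s$ and the theorem follows. If $s>\log n$, Proposition 2.2 gives $\operatorname{diam}Q\le n^{s+2}$. □

COROLLARY 4.1. *We have*

$$\operatorname{diam}Q\le n^{O\left(\sqrt{\log(2+\log\gamma/\log n)}\right)}.$$

*In particular, if $A$ and $b$ are rational with total size $S\ge n$ bits, then $\operatorname{diam}Q\le n^{O(\sqrt{\log S})}$.*

PROOF. Take $1/\varepsilon=2+\log\gamma/\log n$, so that $\gamma^\varepsilon\le n$. For rational data, Cramer's rule bounds $\log\gamma$ by a polynomial in $S$. □

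## 5. A Diameter Bound for Every Right-Hand Side

For a fixed matrix, the vertex ratio can be arbitrarily large as $b$ varies. The next result does not depend on $b$.

THEOREM 5.1. *There is an absolute constant $C$ such that, for every real $A$ and $b$,*

$$\operatorname{diam}Q\le n^{C\log\log(4n\kappa(A))}.$$

The proof uses the low links of Lemma 3.2. When many variables are tiny at both ends of a link, a small move reaches a face on which their constraints no longer matter (Lemma 5.1). The move leaves gaps in the path. We show that few constraints are close to each gap, so that the gaps can be filled by induction (Lemmas 5.2 and 5.3).

Put $\kappa=\kappa(A)$ and $M=100n\kappa$. A *section* is a nonempty polyhedron obtained from $Q$ by fixing the values of some coordinates. A coordinate is *live* on a section if it vanishes at some, but not all, of its points. A coordinate that is live on a section is live on every larger section.

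LEMMA 5.1. *Let $G$ be a section.*

(a) *If $z$ is a vertex of $G$, then $\|x-z\|\le\kappa\rho_z(x)$ for all $x\in G$.*

(b) *Let $x\in G$, and let the face $G'=\{x'\in G\mid x'_Z=0\}$ be nonempty. There is $x'\in G'$ with $\dim_G(x')\le\dim_G(x)$ and $\|x'-x\|\le M^2\sum_Zx_j$.*

(c) *Let $p,q\in G$ and $\|p-q\|\le\theta$, where $\theta>0$. By fixing at most $\dim_G(p)$ further coordinates, one obtains a section with vertices $p'\in F(p)$ and $q'\in F(q)$, both within $M^2\theta$ of $p$.*

PROOF. Let $W$ consist of the vectors of $\ker A$ that vanish on the coordinates fixed in $G$. Then $\dim_G(x)$ is the dimension of the subspace of $W$ on which the zero coordinates of $x$ vanish.

(a) Apply Proposition 2.1 to $g=x-z$ and the zero coordinates of $z$. Since $z$ is a vertex, $g-g'=0$.

(b) Let $a=\sum_Zx_j$ and $N=\{j\mid x_j=0\}$. Proposition 2.1, applied to the vector from $x$ to any point of $G'$, gives $x''\in G'$ with $\|x''-x\|\le\kappa a$. Thus $\sum_Nx''_j\le n\kappa a$.

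Project $G'$ onto the coordinates in $N$, and take a vertex of the projection with least coordinate sum. Its preimage is a face of $G'$ of dimension at most $\dim_G(x)$. Proposition 2.1, now with the index set $N$, gives a point $x'$ of this face with $\|x'-x''\|\le2n\kappa^2a$.

(c) Let $N=\{j\mid p_j\le M\theta\}$ and $W'=\{g\in W\mid g_N=0\}$, so that $\dim W'\le\dim_G(p)$. Choose $J$ such that $g\mapsto g_J$ is a bijection from $W'$ to $\mathbf R^J$, and put $G'=\{x\in G\mid x_J=p_J\}$.

By Proposition 2.1, the vector $g\in W'$ with $g_J=(p-q)_J$ has $\|g\|\le n\kappa\theta$. The zero coordinates of $q$ lie in $N$, and its coordinates outside $N$ exceed $(M-1)\theta$. Hence $q+g\in F(q)\cap G'$.

Let $p'$ and $q'$ be vertices of $F(p)\cap G'$ and $F(q)\cap G'$ that minimize $\sum_Nx_j$. Both minima are at most $n(M+1)\theta$. By Proposition 2.1 and the choice of $J$, every $x\in G'$ satisfies $\|x-p\|\le\kappa\|(x-p)_N\|_1$. This gives the required distances. □

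Let $\ell^*=O(\log n)$ be the least integer with $1.005^{\ell^*}>n$. For a number $\Gamma=O(\ln^3M)$, specified in the next proof, we establish the following statement for $0\le\ell\le\ell^*$.

> $(S_\ell)$ Let $p,q$ be vertices of a section $G$ with $\|p-q\|\le\theta$, where $\theta>0$. If fewer than $1.005^\ell$ live coordinates satisfy $p_j\le M^{8\ell}\theta$, then $p$ and $q$ are joined in $G$ by a $4\ell$-chain of length at most $\Gamma^\ell$.

For a nonempty index set $T$, let $\omega(x)$ be the sum of the $\lceil0.6|T|\rceil$ smallest numbers $x_j$, $j\in T$. This function is a minimum of linear functions. In the next lemma, $t(x)$ serves as the unit of length near $x$.

LEMMA 5.2. *Let $1\le\ell\le\ell^*$, and assume $(S_{\ell'})$ for all $\ell'<\ell$. Let $G$ be a section with a vertex $z$, and let $0<|T|<1.005^\ell$. Let $t$ be an affine function, bounded above on $G$, whose linear part has $1$-norm at most $n$. For $t_0>0$, define on $\{t>0\}$*

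$$V_0=\max\{t_0/t,\ \rho_z/(Mt)\}-1 .$$

*Suppose that every $x\in G$ with $t(x)>0$ and $V_0(x)\le1$ satisfies*

$$\omega(x)\ge t(x)/M^3,\qquad x_j\ge t(x)\ \text{ for all live } j\notin T.\tag{5.1}$$

*Then any two points of $G$ with $t>0$, $V_0\le0$, and $\dim_G\le2$ are joined by a $4\ell$-chain of length at most $\Gamma^\ell/4$.*

PROOF. The projective map $x\mapsto(x,1)/t(x)$ takes $G\cap\{t>0\}$ onto a polyhedron, which is closed because $t$ is bounded above. It preserves segments, faces, and dimensions. Affine functions on the image correspond to *quotients* $g/t$ with $g$ affine. We apply Lemma 3.2 in this image, with $y_j=x_j/t$ and with $\rho_v/t$ in the role of $\rho_v$.

By Lemma 5.1(a), every point with $V_0\le1$ satisfies

$$|y_j-z_j/t|\le M^2 .\tag{5.2}$$

If $\|x'-x\|\le\zeta t(x)$ with $\zeta\le1/M$, then $t(x')>0$ and

$$\Big|\frac{g(x')}{t(x')}-\frac{g(x)}{t(x)}\Big|\le2\zeta\Big(\|\nabla g\|_1+n\Big|\frac{g(x)}{t(x)}\Big|\Big).\tag{5.3}$$

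With a sufficiently large absolute constant $C_0$, define

$$\theta_0=M^{-4},\qquad f^{(i)}=\theta_i/M^{8\ell+6},\qquad\theta_{i+1}=f^{(i)}/M^{C_0}.$$

*States.* A state of depth $i<\ell$ consists of a face $G_i$ of $G$, a function $V$, and two ends $p,q\in G_i$, subject to the following conditions.

1. $V$ is a convex piecewise linear function of $1/t$ and at most $2i+1$ further quotients. The set $X=\{x\in G_i\mid t>0,\ V\le1\}$ is contained in $\{V_0\le1\}$, and so is bounded. The ends lie in $X$ and have $V\le0$ and $\dim_G\le2i+2$.
2. If $x\in X$ and $\|x'-x\|\le\zeta t(x)$ with $\zeta\le1/M$, then $V(x')\le V(x)+\zeta/\theta_i$.
3. Each coordinate live on $G_i$ is labelled *far*, *near*, or *undecided*. Far coordinates have $y_j\ge1$ on $X$, and near coordinates have $y_j\le M^3$ on $X$. At most $2^{-i}|T|$ coordinates are undecided.
4. The near coordinates have a certificate on $X$ with $u_j\ge\theta_i$, $w_j\le100^i$, and
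$$\sum1/w_j\le140\,(0.91^i-4^{-i})\,|T|^2 .$$

The given points form a state of depth $0$ with $V=V_0$. The coordinates in $T$ are undecided, and the other live coordinates are far. A state of depth $i\le\ell-2$ is refined in two steps.

*First step.* If some coordinates are undecided, let $a$ be a median of their numbers $z_j/(4M^2)$. If $t(p)$ and $t(q)$ lie strictly on opposite sides of $a$, subdivide $(p,q)$ at a vertex of $\{x\in G_i\mid V\le0,\ t=a\}$. This point has $\dim_G\le2i+2$.

For a link in $\{t\ge a\}$, replace $V$ by $\max\{V,\ a/t-1\}$. Then $t\ge a/2$ on $X$, and by (5.2) the undecided coordinates with $z_j\le4M^2a$ can be labelled near. For a link in $\{t\le a\}$, replace $V$ by $\max\{V,\ (2-2a/t)_+\}$. Then $t\le2a$ on $X$, and those with $z_j\ge4M^2a$ can be labelled far. In both cases at most half remain undecided, and condition 2 is preserved by (5.3).

Give each new near coordinate $u_j=M^3$ and $w_j=2^i/(100|T|)$, and multiply the old weights by $0.99$. The result is a certificate with

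$$\sum1/w_j\le(141.5\cdot0.91^i-41\cdot4^{-i})\,|T|^2 .\tag{5.4}$$

*Counting small coordinates.* Before or after the first step, let $x\in X$ and consider the coordinates live on $G_i$ with $y_j(x)\le\theta_i/4$. None is far. The near ones have total weight at most $4$, so by the Cauchy–Schwarz inequality there are at most $2(\sum1/w_j)^{1/2}$ of them. Including the undecided ones, the count is at most $25\cdot0.96^i|T|$. By (5.1), it is also less than $0.6|T|$.

Considering $i\le100$ and $i>100$ separately shows that $\min\{0.6,\ 25\cdot0.96^i\}\le1.005^{-i-1}$. Hence

$$\#\{j\text{ live on }G_i\mid y_j(x)\le\theta_i/4\}<1.005^{\ell-i-1}\qquad(x\in X).\tag{5.5}$$

*Gaps.* Write $f=f^{(i)}$. A *gap* is a pair $x\in X$, $x'\in G_i$, both with $\dim_G\le2i+4$, such that $\|x'-x\|\le M^3f\,t(x)$.

Given a gap, Lemma 5.1(c) produces vertices $p',q'$ of a section of $G_i$, both within $M^5f\,t(x)$ of $x$. Put $\theta'=2M^5f\,t(x)$. If $p'_j\le M^{8\ell}\theta'$, then $y_j(x)\le3M^{8\ell+5}f\le\theta_i/4$. By (5.5), the statement $(S_{\ell-i-1})$ applies to $p'$ and $q'$.

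At most $2i+4\le4(i+1)$ coordinates were fixed. By Remark 2.1, the gap can therefore be filled in $G$ by a $4\ell$-chain of length at most $\Gamma^{\ell-i-1}+2$.

*Second step.* If there are no near coordinates, the link already forms a state of depth $i+1$. Otherwise apply Lemma 3.2 on $G_i$ to the near coordinates, with $\nu_j$ proportional to $1/w_j$ and

$$f_j=\tau_0=f,\qquad\Lambda=\ln(M^3/f)=O(C_0\ln^3M),\qquad\delta=10^{-4}.$$

All resulting points lie in $X$ and have $\dim_G\le2i+4$. We treat the three kinds of links in turn.

For a flat link, Lemma 5.1(b) gives a point $v''\in F(v)$ within $M^2f\,t(v')$ of $v'$. The link is replaced by the link $(v,v'')$, which lies in $F(v)$, and a gap.

For a low link, let $Z$ be the set of near coordinates with $y_j\le6f$ at both ends. Choose a maximal $Z'\subseteq Z$ such that $G_{i+1}=\{x\in G_i\mid x_{Z'}=0\}$ is nonempty. No coordinate of $Z$ is live on $G_{i+1}$, so we delete $Z$ from the certificate. By Lemma 5.1(b), both ends can be moved into $G_{i+1}$ across a gap. By condition 2 the new ends have $V\le3/4$, and we replace $V$ by $4V-3$.

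For a thin link, keep the face and replace $V$ by $V'$. On $I$, multiply the weights by $100$ and put $u_j=y_j(v)>f$. Multiply the other weights by $0.99$. The result is a certificate on the new set $X$. We have $w_j\le100^{\ell^*}=M^{O(1)}$ and $\tau>f$. By (5.3), a move as in condition 2 therefore increases $V'$ by at most

$$\zeta\big(O(\Lambda)/\theta_i+M^{O(1)}/f\big).$$

The exponent here does not depend on $C_0$, so for large $C_0$ the increase is at most $\zeta/\theta_{i+1}$.

For low and thin links, $\sum1/w_j$ is multiplied by at most $0.9$. By (5.4), condition 4 then holds at depth $i+1$. Thus each of these links gives a state of depth $i+1$.

*Termination.* At depth $i=\ell-1$, (5.5) says that no live coordinate vanishes on $X$. It follows that $\dim G_i\le2i+2$. Otherwise, in the projective image, $V$ would be constant on some line through $p$ in the affine hull of $G_i$. Since $X$ is bounded, this line would leave $G_i$ at a point of $X$, where a live coordinate vanishes. So the two ends lie in a face of dimension at most $2\ell$.

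Refining one state produces at most $B$ new states, $B$ gaps, and $B$ other links, for some $B=O(\ln^3M)$ with $B\ge2$ that does not depend on $\ell$. Put $\Gamma=20B$. The total length of the chain is at most

$$B^{\ell-1}+\sum_{i=0}^{\ell-2}B^{i+1}(\Gamma^{\ell-i-1}+3)\le\Big(\frac1\Gamma+\frac4{19}\Big)\Gamma^\ell\le\frac{\Gamma^\ell}4 .\qquad\square$$

LEMMA 5.3. *The statement $(S_\ell)$ holds for $0\le\ell\le\ell^*$.*

PROOF. We may assume $p\ne q$. Then some live coordinate vanishes at $p$, so the hypothesis of $(S_0)$ cannot hold. Let $\ell\ge1$ and argue by induction. Let $T$ be the nonempty set of live coordinates with $p_j\le M^{8\ell}\theta$.

Suppose first that $\omega(p)\ge M^3\theta$. Take $z=p$, the constant function $t=\theta$, and $t_0=\theta$. Points with $V_0\le1$ are within $M^2\theta$ of $p$, so (5.1) holds. Lemma 5.2 then joins $p$ to $q$.

Now suppose that $\omega(p)<M^3\theta$, so that $\omega(q)\le2M^3\theta$. For $v\in\{p,q\}$, let $z^v$ be a vertex of $G$ minimizing $\rho_v+M^3\omega$. The minimum $t^*_v$ is at most $M^3\omega(v)\le2M^6\theta$.

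Let $Z_v\subseteq T$ index the $\lceil0.6|T|\rceil$ terms of $\omega(z^v)$, and put $Z=Z_p\cap Z_q$. Then $|Z|\ge0.2|T|$. Choose a maximal $Z'\subseteq Z$ for which $G'=\{x\in G\mid x_{Z'}=0\}$ is nonempty. We claim that each $v\in\{p,q\}$ is joined to a vertex of $G'$ within $M^7\theta/2$ of $p$ by a $4\ell$-chain of length at most $\Gamma^\ell/4+1$.

Put $z=z^v$ and $t=t^*_v-\rho_v$. By the choice of $z$, we have $\omega\ge t/M^3$ on $G$, with equality at $z$. By Lemma 5.1(a), all points of $G$ with $t\ge0$ are within $\kappa t^*_v+\theta\le M^7\theta/2$ of $p$. Thus (5.1) holds for every $t_0>0$. Moreover,

$$\rho_z(v)\le n\|v-z\|\le n\kappa t^*_v\le Mt(v).$$

If $\omega(z)>0$, Lemma 5.1(b) gives a vertex $z'$ of $G'$ within $M^2\omega(z)=t(z)/M$ of $z$. With $t_0=t(z)/2$, both $v$ and $z'$ satisfy $V_0\le0$, and Lemma 5.2 joins them.

If $\omega(z)=0$, then $z\in G'$. If also $t^*_v=0$, then $v=z$. Otherwise take a very small $t_0>0$. The polytope $\{x\in G\mid t=t_0,\ \rho_z\le Mt\}$ meets the segment $[z,v]$, so it has a vertex $z'$, and $\dim_G(z')\le2$. Lemma 5.2 joins $v$ to $z'$. Since $\|z'-z\|\le\kappa Mt_0$, we have $z\in F(z')$ for small $t_0$, and one more link reaches $z$. This proves the claim.

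Let $p',q'$ be the vertices of $G'$ so obtained, and put $\theta'=M^7\theta\ge\|p'-q'\|$. A coordinate that is live on $G'$ and has $p'_j\le M^{8(\ell-1)}\theta'$ belongs to $T\setminus Z$. There are at most $0.8|T|<1.005^{\ell-1}$ such coordinates, so $(S_{\ell-1})$ joins $p'$ to $q'$. The total length is at most $\Gamma^\ell/2+2+\Gamma^{\ell-1}\le\Gamma^\ell$. □

PROOF OF THEOREM 5.1. The statement $(S_{\ell^*})$ applies to any two vertices of $Q$. By Remark 2.2,

$$\operatorname{diam}Q\le n(16\Gamma)^{\ell^*}=n^{O(\log\log(4n\kappa))}.\qquad\square$$

## 6. Pivot Sequences for the Parametric RHS LP Problem

We return to $(P_\lambda)$. Let $[\alpha,\beta]$, possibly unbounded, be the set on which $\varphi$ is finite. We assume $\alpha<\beta$ and $\bar b\ne0$, since otherwise at most one basis is needed. Let $k$ be the number of linear pieces of $\varphi$.

A *pivot sequence* of length $L$ consists of bases $B_1,\dots,B_L$ and numbers $\alpha=\tilde\lambda_0\le\dots\le\tilde\lambda_L=\beta$. Consecutive bases differ in one column, and $B_i$ is primal and dual feasible for all $\lambda\in[\tilde\lambda_{i-1},\tilde\lambda_i]$. Every pivot sequence has length at least $k$.

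THEOREM 6.1. *There is an absolute constant $C$ such that the length $L$ of a shortest pivot sequence satisfies the following bounds.*

(a) *Suppose that the data are integers and that all subdeterminants of $\begin{pmatrix}A&b&\bar b\\c^T&0&0\end{pmatrix}$ are at most $\Delta$ in absolute value. Then, for every $\varepsilon\in(0,1/2]$,*

$$L\le k\,n^{C\sqrt{\log(1/\varepsilon)}}\Delta^\varepsilon .$$

(b) *For arbitrary real data, with $\kappa=\kappa([A\ \ \bar b])$,*

$$L\le k\,n^{C\log\log(4n\kappa)} .$$

PROOF. Let $X(\lambda)$ and $Y(\lambda)$ be the primal and dual optimal faces. We use the following consequence of Theorem 3.1, Lemma 3.1, and Corollary 3.2 of [1]. If $(B,N)$ is the optimal partition in the interior of the $i$th piece, then $\lambda$ is an affine function on

$$Q_i=\{x\ge0\mid x_N=0,\ Ax-b\in\mathbf R\bar b\}$$

whose range is the closed piece and whose fibers are the sets $X(\lambda)$. The dual optimal face $Y_i$ is constant in the interior of the piece and remains optimal at its ends.

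Let $D$ bound the diameters of all $Q_i$, and of $X(\lambda)$ and $Y(\lambda)$ whenever $\lambda$ is the value at a vertex of some $Q_i$. For a dual solution $y$, let $E(y)$ be the set of columns with zero reduced cost.

We first cover each piece. The range of $\lambda$ on $Q_i$ is covered by a path of at most $D$ edges together with at most two unbounded edges. The values at the vertices of the path cut the piece into at most $D+2$ intervals, each covered by one edge.

On such an edge $\lambda$ is not constant, so the columns in its support are linearly independent. For a vertex $y$ of $Y_i$, the set $E(y)$ has rank $m$ and contains $B$. We extend the support to a basis inside $E(y)$. This basis is optimal on the whole interval.

We next connect the bases of two consecutive intervals at their common endpoint $\lambda$. For vertices $x\in X(\lambda)$ and $y\in Y(\lambda)$, there are bases containing $\operatorname{supp}x$ and contained in $E(y)$. They are all optimal, and any two are connected by at most $m$ exchanges among such bases.

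If $x,x'$ are adjacent in $X(\lambda)$, extend their joint support to a set of $m+1$ columns of rank $m$ in $E(y)$. Its only linear dependency is $x'-x$. Deleting a suitable column gives a basis for $(x,y)$, and deleting another gives a basis for $(x',y)$.

If $y,y'$ are adjacent in $Y(\lambda)$, extend $\operatorname{supp}x$ to $m-1$ independent columns of $E(y)\cap E(y')$. Adding a suitable column gives a basis for $(x,y)$, and adding another gives a basis for $(x,y')$.

Following a path in $X(\lambda)$ and then a path in $Y(\lambda)$ thus connects the two bases by fewer than $(2D+1)(m+1)$ exchanges. Hence

$$L\le k(D+2)(2D+1)(m+1).\tag{6.1}$$

All these polyhedra are in standard form in $\mathbf R^n$, once $Y(\lambda)$ is expressed in reduced costs. In case (b), their defining subspaces have circuit imbalance at most $\kappa$ by Section 2.2, and Theorem 5.1 bounds $D$.

In case (a), Cramer's rule shows that the vertex coordinates of $Q_i$, the reduced costs at dual vertices, and the relevant values of $\lambda$ are ratios of integers bounded by $\Delta$. The positive vertex coordinates of $X(\lambda)$ then lie in $[\Delta^{-2},2\Delta^2]$. So every vertex ratio is at most $2\Delta^4$. Apply Theorem 4.1 with $\varepsilon/8$ and substitute in (6.1). □

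COROLLARY 6.1. *For integer data of total size $S\ge n$ bits, there is a pivot sequence of length at most $k\,n^{O(\sqrt{\log S})}$.*

PROOF. Take $1/\varepsilon=2+\log\Delta$ in Theorem 6.1(a). □

## 7. Remarks

(1) The proofs do not give an efficient algorithm. In particular, Lemma 3.2 maximizes a convex function over a polytope. The paths in Theorems 4.1 and 5.1 need not be monotone for any objective. In Theorem 6.1 the parameter never decreases, but a basis may be abandoned before it loses feasibility.

(2) Theorem 4.1 is polynomial in $n$ whenever $\gamma$ is. When $\kappa$ is polynomial in $n$, Theorem 5.1 gives only $n^{O(\log\log n)}$, and the bound of [8] is better. Theorem 5.1 improves on both [8] and the general bound $n^{O(\log n)}$ when $\log\kappa$ grows faster than $\log n\,\log\log n$ and is $n^{o(1)}$. The constants in our exponents are large and have not been optimized.

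(3) We have not decided whether a pivot sequence of length polynomial in $k$ and the input size always exists. That would be the exact counterpart, for bases, of the result of [1] for partitions. The loss in our argument comes from the factor $\Lambda$ in Lemma 3.2, which pays for many variables decreasing together through many orders of magnitude.
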